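# $n$ Unrelated Dijkstra Searches in Near-Linear Distributed Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein and Nanongkai [STOC'19] solved exact all-pairs shortest paths in $\tilde O(n)$ rounds of the CONGEST model, with arbitrary edge weights. Their algorithm is fast because each source reuses the distances computed for other sources. We ask what happens when there is nothing to reuse: every source has its own weights, or the time to cross an edge depends on when it is entered.

We show that $\tilde O(n)$ rounds still suffice, with high probability. This holds for directed graphs with arbitrary non-negative weights, and for non-negative first-in-first-out travel times with one departure time per source. We assume that links are bidirectional and that a distance fits in a message. The bound is tight up to polylogarithmic factors. For a single source, the same method takes $\tilde O(n)$ rounds and $\tilde O(m)$ messages. Previous near-linear message bounds needed bounded integer weights.

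Both results hold for every *timed system*, that is, every process in which each node speaks at most once, at a time determined by what it heard strictly earlier. The main tool is a speculative execution of such a system in which each node revises its answer only a polylogarithmic number of times.

## 1 Introduction

In the distributed all-pairs shortest paths problem (APSP), each node of a network with $n$ nodes and $m$ edges must learn its distance from every source. Bernstein and Nanongkai [BN19] gave an $\tilde O(n)$-round algorithm in the CONGEST model, where $\tilde O$ hides factors polylogarithmic in $n$. This nearly matches the $\Omega(n)$ lower bound [CKP17]. Their algorithm avoids scaling, so weights may be arbitrary. Its key step, *random filtered broadcast*, extends a source's short-range distances to the whole graph with polylogarithmic congestion, provided that all distances from a random sample of nodes are already known.

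Is this cooperation between sources necessary? In two natural settings it is unavailable. In the first, each source $s$ has its own weight function, for instance because different traffic has different costs. In the second, entering arc $(u,v)$ at time $t$ means reaching $v$ at time $f_{uv}(t)\ge t$. Different sources then reach a sampled node at different times, so a single search from that node does not serve them all. In both settings Dijkstra's algorithm solves each source's problem, provided the $f_{uv}$ are non-decreasing (the *FIFO* condition). The question is whether a network can run $n$ unrelated Dijkstra searches about as fast as it solves APSP.

**Our result.** We show that it can, and for a larger class of processes. Give every node an alarm clock. When the alarm rings, the node sends one announcement to its neighbors and then stays silent. Until then, it may react to each announcement it hears by resetting its alarm to any later time. We call this a *timed system* (Definition 3.1). Dijkstra's algorithm is the case in which $v$ speaks at time $\mathrm{dist}(s,v)$. Times come from an arbitrary ordered set, so the network cannot run the system by waiting.

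Both theorems are for connected networks with bidirectional links, where an announcement fits in a message.

**Theorem 1.1.** *The outcomes of any $n$ timed systems on the same $n$-node network can be computed in $\tilde O(n)$ rounds, with high probability.*

**Theorem 1.2.** *The outcome of one timed system can be computed in $\tilde O(n)$ rounds with $\tilde O(m)$ messages, with high probability.*

Apart from evaluating the nodes' own rules, the algorithms only copy and compare times. Theorem 1.1 gives $\tilde O(n)$ rounds for APSP with source-dependent non-negative weights. It gives the same bound for all-pairs earliest arrival with FIFO travel times and one departure time per source. Both problems contain APSP, so the bound is nearly tight. Theorem 1.2 gives directed single-source shortest paths (SSSP) with arbitrary non-negative weights using $\tilde O(m)$ messages.

**Other related works.** The closest result is due to Ghaffari and Trygub [GT24]. They solve SSSP on undirected graphs with polynomially bounded integer weights, deterministically, in $\tilde O(n)$ rounds with polylogarithmic congestion. With random delays, this solves $n$ such instances in $\tilde O(n)$ rounds. Their method rounds the weights, and its cost grows with the logarithm of the largest weight. The reductions from exact to approximate distances for directed graphs in [RHM+23] have the same dependence. Rounding also fails for general time-dependent edges, where a small error in an entry time can cause a large error in the exit time.

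For arbitrary weights, Bellman-Ford uses $O(mn)$ messages, and a direct implementation of Dijkstra's algorithm uses $O(n^2)$. Frederickson [Fre90] obtained $O(n^{5/3})$ on planar networks. To our knowledge, neither of our bounds was known for arbitrary weights, or for time-dependent edges even when times have $O(\log n)$ bits. Synchronizers [AP90, GT23] also execute processes without a common clock, but their time bounds are proportional to the simulated time, which is unbounded here.

**Techniques.** We let nodes speak prematurely and withdraw mistakes, as in Jefferson's Time Warp [Jef85]. We limit this speculation with the recursive schedule from the planar shortest path algorithm of Henzinger, Klein, Rao and Subramanian [HKRS97]. Our notion of a stable call, and the charging of wasted work to region boundaries, also come from the analysis of that algorithm. That analysis bounds total work, whereas we must bound the work at every node and across every cluster boundary. Our main addition is a pair of feedback rules that achieve this on any graph, without assuming monotonicity.

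To spread communication over the network, we combine Räcke's use of multiplicative weights over trees [Räc08] with exponential-shift clustering [MPX13, MPVX15]. A further ingredient is a way to build $n$ such trees in $\tilde O(n)$ rounds in total.

**Remark.** The algorithm of [BN19] also works with one-way links, and when a node must send the same message to all its neighbors. We do not claim either extension.

## 2 High-Level Overview

Picture Dijkstra's algorithm as a token that repeatedly visits the pending node of smallest key. If one edge joins two halves of the network, the token may cross it $\Omega(n)$ times, although the halves hardly influence each other. The token should instead stay in one half for a while, and accept that some of its work will be redone.

We fix a hierarchy of clusters and group the nodes into nested *regions* of levels $0,1,\dots,\lceil\log n\rceil$. About once every $2^i$ steps, the token looks for the smallest key in its level-$i$ region. A late announcement entering that region then spoils about $2^i$ steps.

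The first feedback rule splits a region along any cluster boundary that the token crosses too often. The second makes a node spend idle steps for the work its announcements may spoil, and for speaking too often. Each rule creates extra work. We show that this is at most $O(n)$ plus a fixed fraction of the total, so the total is $O(n)$. The token then crosses each cluster boundary a number of times nearly linear in the size of that boundary.

It remains to give the $n$ systems hierarchies whose traffic is evenly spread. Building them one by one would take about $n^2$ rounds. However, a partition of radius $h$ costs only $O(h)$ rounds to build, and it puts load $\tilde O(n/h)$ per system on an edge. So about $h$ systems can share it. We rebuild coarse partitions rarely and fine partitions often, each time steering away from heavily loaded edges.

## 3 Preliminaries

### 3.1 The CONGEST Model

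The network is a connected simple undirected graph $G=(V,E)$ with $n\ge3$ nodes and $m$ edges. Nodes have distinct $O(\log n)$-bit IDs, know $n$, and have unlimited local computation. In each round a node may send a separate message to each neighbor.

A message holds $O(\log n)$ bits and a constant number of times or announcements. For shortest paths this is the arbitrary-weight convention of [BN19]. When announcements have $O(\log n)$ bits, it is the standard model. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

### 3.2 Notation and Problem Definition

Let $\Gamma(v)$ be the set of neighbors of $v$, and let $\Gamma[v]=\Gamma(v)\cup\{v\}$. For $C\subseteq V$, let $\partial C$ be the set of nodes $x$ such that $\Gamma[x]$ meets both $C$ and $V\setminus C$.

Fix a totally ordered set of *times*. An *announcement* $a$ consists of a time $t(a)$ and an optional payload. Silence is denoted by $\bot$, and $t(\bot)=\infty$ exceeds all times. The first time at which $a$ and $b$ differ is
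$$\Delta(a,b)=\begin{cases}\infty&\text{if }a=b,\\ \min\{t(a),t(b)\}&\text{otherwise.}\end{cases}$$
Directly from the definition,
$$\Delta(a,c)\ge\min\{\Delta(a,b),\Delta(b,c)\}.\tag{1}$$

**Definition 3.1 (Timed system).** Each node $v$ knows a rule $g_v$ that maps $(y_u)_{u\in\Gamma(v)}$, where each $y_u$ is an announcement or $\bot$, to an announcement or $\bot$. The rules are *causal*: for distinct inputs $y$ and $y'$,
$$\Delta(g_v(y),g_v(y'))>\min_{u\in\Gamma(v)}\Delta(y_u,y'_u).$$
An *outcome* is a vector $y$ with $y_v=g_v(y)$ for all $v$. It is *computed* when each $v$ knows $y_v$.

There is at most one outcome. Indeed, if $y\ne y'$ were outcomes, causality would fail at a node $v$ minimizing $\Delta(y_v,y'_v)$. Existence follows from Lemma 4.1 below.

**Shortest paths as a timed system.** Suppose that $v$ knows a non-decreasing function $f_{uv}$ with $f_{uv}(t)\ge t$ for each incoming arc $(u,v)$. A fixed weight $w(u,v)\ge0$ corresponds to $f_{uv}(t)=t+w(u,v)$.

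As times we use lexicographically ordered pairs (arrival time, hop count). The source always announces $(t_s,0)$, where $t_s$ is its departure time. Any other node $v$ announces the smallest pair $(f_{uv}(t_u),k_u+1)$ over in-neighbors $u$ with $y_u=(t_u,k_u)$, and is silent if there is none. This rule is causal because $(f_{uv}(t),k+1)>(t,k)$.

In the outcome, following minimizers backwards from any non-silent node strictly decreases the pair, and so leads to $s$. Thus each announced arrival time is attained by a path. By monotonicity and induction along a path, every reachable node is non-silent and no path arrives earlier than its announced time.

Our algorithm makes $O(n)$ announcements per system. Every value that it handles is therefore the arrival time of a walk with $O(n)$ edges.

### 3.3 Distributed Algorithmic Primitives

**Spanning tree.** A rooted spanning tree can be built in $O(n\log n)$ rounds with $O(m+n\log n)$ messages [GHS83].

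**Scheduling.** We use random delays.

**Lemma 3.2 ([LMR94, Gha15]).** *Suppose that each of at most $n$ deterministic algorithms takes at most $T$ rounds, and that together they send at most $T$ messages over each edge. If $T$ is known and $n\le T\le\mathrm{poly}(n)$, then w.h.p. they can be run together in $O(T\log n)$ rounds.*

To do this, the root broadcasts independent uniform delays from $\{1,\dots,T\}$. By a Chernoff bound, each edge then carries $O(\log n)$ messages per simulated round.

**Clustering by random shifts.** Take a connected graph with positive integer edge lengths, a non-empty node set $C$, and $\beta>0$. Each $u\in C$ independently draws $X_u$ from the exponential distribution with rate $\beta$, and sets $\delta_u=\lfloor X_u\rfloor$. Each node $z$ *picks* the center $u\in C$ that minimizes $\mathrm{dist}(u,z)-\delta_u$, breaking ties by ID.

**Lemma 3.3 ([MPX13, MPVX15]).** *For any node $x$ and integers $r,k\ge1$, the nodes within distance $r$ of $x$ pick more than $k$ distinct centers with probability at most $(1-e^{-(2r+1)\beta})^k$.*

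If the shifts are capped at $\lfloor h\rfloor$, the picks of all nodes of $C$ can be computed in $O(h)$ rounds with $O(1)$ messages per edge. This also gives each center a tree. All nodes of the tree pick that center, the tree contains every node of $C$ that does so, and its root paths have length at most $h$. Appendix A gives the proofs.

## 4 The Algorithm

Set
$$L=\lceil\log_2n\rceil,\qquad N=2^L,\qquad J=2L,\qquad K=300JL,\qquad Q=K(L+1).$$

A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_J$ of $V$ into *clusters*. Here $\mathcal P_0=\{V\}$, each partition refines the previous one, and $\mathcal P_J$ consists of singletons. Equal sets at different levels count as different clusters. We view the hierarchy as a tree whose leaves are the nodes, and call the edge from a cluster $C$ to its parent the *link* of $C$.

We first describe how to run one system on one hierarchy, ignoring communication. Section 4.2 implements this in the network, Section 4.3 builds the hierarchies, and Section 4.4 proves the theorems.

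Each node $v$ has a published value $y_v$, initially $\bot$, and
$$\mathrm{key}(v)=\Delta(y_v,g_v(y)).$$
It is *pending* if its key is finite. It also has a *debt* and a counter $q(v)$, both initially $0$.

Each link has a *rank* $r(C)\in\{0,\dots,L\}$, initially $0$. An *$i$-region* is a maximal set of leaves connected by links of rank less than $i$. Thus the $0$-regions are singletons, and $V$ is the only $(L+1)$-region. In an *$i$-trip*, the token selects a node of smallest key in its $i$-region and walks to it along the tree.

---

**Algorithm 1: Speculate**

While some node is pending, make an $(L+1)$-trip and call $\mathrm{Visit}(L)$.

$\mathrm{Visit}(i)$, for $1\le i\le L$:

1. Call $\mathrm{Visit}(i-1)$.
2. If the token's $i$-region has no pending node, return.
3. Make an $i$-trip. When $i$-trips cross the link of $C$ for the $K|\partial C|$-th time, set $r(C)=i$.
4. Call $\mathrm{Visit}(i-1)$.

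$\mathrm{Visit}(0)$, with the token at $v$, performs the first action that applies:

- If $y_v\ne\bot$, *withdraw*: set $y_v=\bot$.
- If the debt of $v$ is positive, *pay*: decrease it by one.
- Otherwise *publish*: set $y_v=g_v(y)$.

A withdrawal or publication is a *change*. After a change, $v$ adds $6p(v)$ to its debt and then increments $q(v)$, where its *price* is
$$p(v)=2^{\lfloor q(v)/K\rfloor}+\sum_{C:\ v\in\partial C,\ r(C)\ge1}2^{r(C)}.$$

---

### 4.1 Correctness of Speculate (Algorithm 1)

**Lemma 4.1.** *For every timed system and every hierarchy, Algorithm 1 ends with $y$ equal to the outcome. It makes at most $100n$ trips and at most $100n$ changes. Each node makes at most $Q$ changes, and the link of each cluster $C$ is crossed at most $Q|\partial C|$ times.*

If the algorithm stops, then no node is pending, so $y$ is the outcome. We prove the bounds for an arbitrary finite number of iterations of the while loop, which also proves termination. Below, "later" and "final" refer to this finite execution.

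For a call $A$ of $\mathrm{Visit}(i)$, let $R_A$ be the token's $i$-region when $A$ starts. Let $\kappa(A)$ and $\tau(A)$ be the smallest keys in $R_A$ when $A$ starts and when it ends, respectively. We use three immediate facts.

- When $A$ starts, the token is at a pending node of key $\kappa(A)$. It stays in $R_A$ throughout $A$.
- The first child call of $A$ assigns only ranks less than $i$. Hence the region in Steps 2 and 3 is still $R_A$.
- Ranks only increase. Hence the region of a later call at level $i$ is contained in $R_A$ or is disjoint from it.

The *key of a change* is the key of the changing node just before the change. An *intrusion* into a set $R$ is a change by a node outside $R$ that has a neighbor in $R$.

**Claim 4.2.** *If at some moment all keys in $R$ are at least $t$, this remains true until the first intrusion into $R$ of key less than $t$.*

*Proof.* A change of key $t'$ by $x$ satisfies
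$$\Delta(y_x^{\rm old},y_x^{\rm new})\ge t'.\tag{2}$$
It affects only keys in $\Gamma[x]$. By (1) and causality, each of these keys is afterwards at least the minimum of $t'$ and its old value. As long as all keys in $R$ are at least $t$, every change inside $R$ has key at least $t$. The claim follows by induction over the changes. ∎

A call $A$ is *stable* if no intrusion into $R_A$ after the start of $A$ has key less than $\kappa(A)$. A stable call at level at least $1$ is *critical* if some later intrusion into $R_A$ has key less than $\tau(A)$.

**Claim 4.3.** *All calls at level $L$ are stable. The children of a stable, non-critical call are stable.*

*Proof.* A call $A$ at level $L$ starts at a globally smallest key. By Claim 4.2 with $R=V$, every later change has key at least $\kappa(A)$.

Now let $A'$ be a child of a stable, non-critical call $A$, and let $t=\kappa(A')$. When $A'$ starts, $t$ is the smallest key in $R_A$. There are no intrusions into $R_A$ during $A$, so $\tau(A)\ge t$. All later intrusions into $R_A$ have key at least $\tau(A)$. Hence the keys in $R_A$ never again drop below $t$. A later intrusion into $R_{A'}\subseteq R_A$ is either a change inside $R_A$ or an intrusion into $R_A$, so its key is at least $t$. ∎

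At level $i$, let $I_i$, $S_i$ and $c_i$ count all calls, stable calls and critical calls, respectively. Let $\Pi$ be the sum of the prices of all changes. Let $\Phi$ be the sum of the final prices of all nodes.

A node alternates between publishing and withdrawing, and it publishes only when its debt is zero. Thus all but its last two changes are always fully paid for. Prices never decrease, so its debt is always at most $12$ times its final price. Each payment takes one call at level $0$, and therefore
$$6\Pi\le I_0+12\Phi.\tag{3}$$

**Claim 4.4.** $S_0\le\Pi+13\Phi$.

*Proof.* There are at most $\Pi$ withdrawals, since prices are at least $1$. Consider the first stable level-$0$ call $A$ at $v$ that is not a withdrawal. At its start, $y_v=\bot$ and $t(g_v(y))=\kappa(A)$.

Every later change by a neighbor has key at least $\kappa(A)$. By (2) and causality, the values of $g_v(y)$ before and after such a change have $\Delta>\kappa(A)$. The first of them has time $\kappa(A)$, so they are equal. Thus $g_v(y)$ never changes again.

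From $A$ on, $v$ can only pay its debt and publish once, after which it is never pending. This takes at most $12p(v)+1\le13p(v)$ calls, where $p(v)$ is the final price. ∎

**Claim 4.5.** $\sum_{i=1}^L2^ic_i\le2\Pi$.

*Proof.* Charge each critical call $A$ to the first later intrusion into $R_A$ of key less than $\tau(A)$.

Calls at the same level that are charged to the same change $\xi$ have disjoint regions. Otherwise, there are two of them, $A$ before $A'$, with $R_{A'}\subseteq R_A$. The call $A'$ starts between the end of $A$ and $\xi$, so Claim 4.2 gives $\kappa(A')\ge\tau(A)$. Then $\xi$ is an intrusion into $R_{A'}$ of key less than $\kappa(A')$, contrary to the stability of $A'$.

Let $x$ be the node making $\xi$, and consider the regions of the level-$i$ calls charged to $\xi$. Each is a union of $i$-regions at the moment of $\xi$, contains a neighbor of $x$, and excludes $x$. Their number is therefore at most the number of links of rank at least $i$ in the subtree of the hierarchy spanned by $\Gamma[x]$. The link of $C$ lies in that subtree exactly when $x\in\partial C$. The total weight charged to $\xi$ is thus at most
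$$\sum_{C:\,x\in\partial C}\ \sum_{i=1}^{r(C)}2^i\le2p(x),$$
with ranks and price taken at the moment of $\xi$. ∎

*Proof of Lemma 4.1.* Let $I=\max_i2^iI_i$. We bound $I$ in terms of $\Phi$, and then $\Phi$ in terms of $I$.

**Bounding $I$.** For $i\ge1$, let $F_i$ be the number of links of final rank at least $i$. A link that has been crossed has $|\partial C|\ge1$, since $G$ is connected. Hence $\sum_{i\ge1}2^iF_i\le2\Phi$.

Consider a stable, non-critical call $A$ at level $i\ge1$. If it has only one child, then $\tau(A)=\infty$, and no node of $R_A$ is ever pending again. Such calls have disjoint regions, each containing a final $i$-region, so there are at most $F_i+1$ of them. All other stable, non-critical calls have two stable children. Therefore
$$S_i\le S_{i-1}/2+c_i+F_i+1.$$

By Claim 4.3, every unstable call has a stable ancestor, and the lowest one is critical. So at most $\sum_{j>i}2^{j-i}c_j$ calls at level $i$ are unstable. We add this to the unrolled recurrence and apply Claims 4.4 and 4.5, followed by (3):
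$$2^iI_i\le S_0+\sum_{j=1}^L2^j(c_j+F_j+1)\le3\Pi+15\Phi+4n\le I_0/2+21\Phi+4n.$$
Consequently,
$$I\le42\Phi+8n.\tag{4}$$

**Bounding $\Phi$.** For $1\le i\le L$, the number of $i$-trips is at most $I_i$, and each crosses at most $2J$ links. A link of final rank $i$ was crossed by $K|\partial C|$ of them. Hence
$$\sum_{C:\,r(C)\ge1}2^{r(C)}|\partial C|\le2JL\cdot I/K.$$

Next, suppose that the final value of $b=\lfloor q(v)/K\rfloor$ is at least $1$. Then $v$ made at least $K$ changes of price at least $2^{b-1}$, and it paid for all but two of them. This took at least $6(K-2)2^{b-1}\ge K2^b$ level-$0$ calls at $v$. Hence
$$\sum_v2^{\lfloor q(v)/K\rfloor}\le n+I_0/K.$$

Adding the last two displays gives $\Phi\le n+I/100$. Together with (4), this yields $I\le100n$.

**Conclusion.** Every trip is followed by its own level-$0$ call, and every change occurs in such a call. So there are at most $100n$ trips and at most $100n$ changes. The inequality $K2^b\le100n$ gives $b\le L$, and so $q(v)\le Q$. Finally, the link of $C$ is crossed at most $K|\partial C|$ times by $i$-trips for each $i\le L$, and at most $I_L\le100$ times by $(L+1)$-trips. If it is crossed at all, the total is at most $Q|\partial C|$. ∎

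### 4.2 Complexity of Speculate (Algorithm 1)

We now embed the hierarchy in the network. Set
$$\rho=3\ln n,\qquad\gamma=3200J,\qquad\beta_j=\min\{2^j/N,\,1/J\},\qquad h_j=\rho/\beta_j.$$

A *scaffold* is a hierarchy together with a tree $T_C\subseteq G$ for each cluster $C\in\mathcal P_j$. The tree contains $C$, is rooted at a *center* in $C$, and has depth at most $h_j$. Each of its edges has an endpoint in $C$, so an edge of $G$ lies in at most two trees per level. At level $J$ the trees are single nodes. Each node knows its incident tree edges, its own clusters and those of its neighbors. The center of $C$ knows $|\partial C|$.

Let $k_j(x)$ be the number of clusters of $\mathcal P_j$ that meet $\Gamma[x]$, and let $Z_j=\sum_x(k_j(x)-1)$. Then
$$\sum_{C\in\mathcal P_j}|\partial C|=\sum_{x:\,k_j(x)\ge2}k_j(x)\le2Z_j.\tag{5}$$
The scaffold is *good* if $Z_j\le\gamma2^j$ for all $j$.

For $C'\in\mathcal P_{j+1}$ with parent $C$, let $\pi(C')$ be the path in $T_C$ from the center of $C'$ to the root. For $j<J$ and $e\in E$, define
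$$\mathrm{load}_j(e)=\min\Big\{n,\ \sum_{C'\in\mathcal P_{j+1}:\ e\in\pi(C')}|\partial C'|\Big\}.$$

**Lemma 4.6.** *On a good scaffold, Algorithm 1 can be executed deterministically in $\tilde O(n)$ rounds, sending $\tilde O(1+\sum_j\mathrm{load}_j(e))$ messages over each edge $e$.*

*Proof.* Form a tree $\mathcal T$ from disjoint copies of the trees $T_C$. For each cluster $C'$ with parent $C$, join the root of $T_{C'}$ to the copy of the same node in $T_C$. This new edge represents the link of $C'$. It is internal to one network node, which stores its rank and crossing counts.

The token walks on $\mathcal T$ and carries the recursion stack, which has $O(L)$ bits. A *step* is a block of $O(JL)$ rounds, in which every copy of an edge can carry $O(L)$ messages.

**Finding smallest keys.** Orient $\mathcal T$ toward the token. For a vertex $a$ of $\mathcal T$ and $1\le i\le L+1$, let $M_i(a)$ be the smallest (key, ID) pair among singletons whose directed path to $a$ uses no link of rank at least $i$. We maintain that the successor of $a$ stores $M_1(a),\dots,M_{L+1}(a)$. Each vertex can compute its own vector from those of its predecessors. One broadcast and convergecast on $\mathcal T$ initializes the vectors in $O(\sum_jh_j)=\tilde O(n)$ steps. A final broadcast announces termination.

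The vectors let the token perform the tests of Algorithm 1 and find its way to the target of a trip. When the token moves from $a$ to $b$, vertex $a$ recomputes its vector without $b$ and sends it along. Only the edge $ab$ changes orientation or rank, so all other stored vectors remain valid.

**Handling a change.** After a change, $x$ sends $y_x$ to its neighbors in $G$, which recompute their keys. Each neighbor sends a mark from its singleton toward the token, and each vertex of $\mathcal T$ forwards only the first mark it gets.

The path from a neighbor to $x$ uses at most $2h_j$ edges of level-$j$ trees. It uses none unless $k_{j+1}(x)\ge2$. So the marking is complete after
$$d(x)=2\sum_{j<J:\ k_{j+1}(x)\ge2}h_j$$
steps, a number that $x$ knows. A broadcast and convergecast on the marked subtree then repairs the vectors. The marked links are exactly those with $x\in\partial C$, so the convergecast also computes $p(x)$.

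**Time.** Let $\Lambda=\sum_{j<J}h_j\min\{n,Z_{j+1}\}$. Since $h_j=\rho\max\{N/2^j,J\}$ and the scaffold is good, each term is at most $\rho(2\gamma N+Jn)$. Hence $\Lambda=\tilde O(n)$.

By Lemma 4.1, the changes take $O(Q\sum_x(d(x)+1))=O(Q(\Lambda+n))$ steps.

Inside a tree $T_C$, a trip stays on the paths $\pi(C')$ of those children $C'$ whose links it crosses. By Lemma 4.1 and (5), the links of clusters in $\mathcal P_{j+1}$ are crossed at most $\min\{200n,\,2QZ_{j+1}\}$ times in total. So the trips take $O(Q\Lambda)$ steps.

**Congestion.** Consider a copy of $e$ in a level-$j$ tree $T_C$. The singletons below it are those in the children $C'$ of $C$ with $e\in\pi(C')$. A trip uses this copy only if it crosses the link of such a $C'$. A change by $x$ marks it only if it separates $x$ from a neighbor, and then $x\in\partial C'$ for such a $C'$.

By Lemma 4.1, the copy is therefore used by $O(Q\cdot\mathrm{load}_j(e))$ trips and changes, each costing $O(L)$ messages. Initialization, termination and the values $y_x$ add $\tilde O(1)$ messages per edge. ∎

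### 4.3 Correctness and Complexity of Build (Algorithm 2)

Each edge keeps a weight $w_j(e)$ for every level $j<J$, initially $1/m$. These weights are unrelated to the timed systems. Let $\eta=1/(4\gamma\rho)$. We set $\mathcal P_0=\{V\}$, let $T_V$ be a spanning tree, and call $\mathrm{Build}(0)$.

---

**Algorithm 2: $\mathrm{Build}(j)$**

1. If $j=J$, output the current scaffold and return.
2. Do the following twice if $j<L$, and once otherwise. Create a fresh $\mathcal P_{j+1}$ from $\mathcal P_j$, compute its boundary sizes and $\mathrm{load}_j$, and call $\mathrm{Build}(j+1)$.
3. Multiply each $w_j(e)$ by $\exp(\eta Y(e))$, where
$$Y(e)=\frac1N\sum\min\{\mathrm{load}_j(e),\,4\gamma2^j\}$$
and the sum is over the scaffolds output during this call.

*Creating $\mathcal P_j$.* For $j=J$, take singletons. For $1\le j<J$, treat all $C\in\mathcal P_{j-1}$ in parallel. Let $G_C$ consist of the edges with an endpoint in $C$, with lengths $\ell(e)=\lceil2^jw_j(e)/\beta_j\rceil$. Run the clustering of Section 3.3 on $G_C$ with node set $C$, rate $\beta_j$ and cap $\lfloor h_j\rfloor$. The nodes of $C$ that pick a common center form a new cluster, which receives that center's tree.

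---

The graph $G_C$ is connected, since it contains $T_C$ and all its edges touch $C$. Each edge of a new tree has an endpoint in $C$, and that endpoint belongs to the new cluster. The new trees have depth at most $h_j$. So the algorithm outputs scaffolds, and it outputs exactly $N$ of them.

**Lemma 4.7.** *Algorithm 2 takes $\tilde O(n)$ rounds. For each $s\le N$, the $s$-th scaffold is good with probability at least $1/2$. W.h.p., for all $j$ and $e$, the sum of $\mathrm{load}_j(e)$ over the good scaffolds is $\tilde O(n)$.*

*Proof.* **Time.** An edge lies in at most two of the graphs $G_C$, so creating $\mathcal P_j$ takes $O(h_j)$ rounds. Neighbors then exchange cluster names. Each $x$ with $k_j(x)\ge2$ reports itself to one node of $\Gamma[x]$ in each cluster that $\Gamma[x]$ meets. Summing these reports along the new trees gives the boundary sizes. Summing the boundary sizes along the parents' trees gives $\mathrm{load}_{j-1}(e)$ to both endpoints of $e$.

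Since $h_{j-1}\le2h_j$, all this takes $O(h_j)$ rounds and $O(m)$ messages. Level $j$ is created $\min\{2^j,N\}$ times, and $h_j\min\{2^j,N\}\le\rho NJ$. The total is $O(\rho NJ^2)$ rounds.

**Boundaries in terms of weights.** Let $W_j=\sum_ew_j(e)$. Let $\omega\ge1$ be the maximum over $j$ of the expected final value of $W_j$. It is finite because the updates are bounded.

Consider one creation of $\mathcal P_j$ with $1\le j<J$. Condition on the past, and at first ignore the cap. There are $n+Z_{j-1}$ pairs $(x,C)$ in which $C\in\mathcal P_{j-1}$ meets $\Gamma[x]$. For each pair, the number of new clusters that meet $\Gamma[x]\cap C$ is at most the sum of two quantities.

- The first is the number of centers picked within distance $1$ of $x$ in $G_C$. Summing the tail bound of Lemma 3.3 shows that its expectation is at most $e^{3\beta_j}$.
- The second is the number of edges $xv$ with $v\in C$ and $\ell(xv)\ge2$ whose ends pick different centers. By Lemma 3.3 with $k=1$, each such edge counts with probability at most $3\beta_j\ell(xv)\le6\cdot2^jw_j(xv)$.

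Each edge is considered for at most two pairs. Some shift exceeds the cap with probability at most $ne^{-\rho}=n^{-2}$. Since $Z_j\le n^2$ always, the cap adds at most $1$ to the expectation. Using $(e^{3\beta_j}-1)n\le6\beta_jn\le6\cdot2^j$, we get
$$\begin{aligned}\mathbb E[Z_j\mid\text{past}]&\le e^{3\beta_j}(n+Z_{j-1})-n+12\cdot2^jW_j+1\\&\le e^{3/J}Z_{j-1}+2^j(7+12W_j).\end{aligned}$$
Weights only grow, and $Z_0=0$. Thus every scaffold satisfies
$$\mathbb E[Z_j]\le e^3\cdot19\omega\cdot2^{j+1}\le800\,\omega\,2^j.\tag{6}$$
This also holds for $j=J$, because $Z_J=2m\le2^J$.

**Weights in terms of boundaries.** The weights $w_j$ stay fixed from the creation of $\mathcal P_j$ until Step 3 of the corresponding call $\mathrm{Build}(j)$. For $j\ge1$, a root path in a level-$j$ tree has length at most $h_j$, and hence weight at most $\beta_jh_j/2^j=\rho/2^j$. For $j=0$ its weight is at most $1\le\rho$. By (5), each scaffold output during this call satisfies
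$$\sum_ew_j(e)\,\mathrm{load}_j(e)\le2\rho Z_{j+1}/2^j.\tag{7}$$

The call outputs $\max\{N/2^j,1\}$ scaffolds, and loads are at most $n$. Hence $Y(e)\le4\gamma$, which gives $\eta Y(e)\le1$ and $\exp(\eta Y(e))\le1+2\eta Y(e)$. We sum the increases of $W_j$ over all calls, and use (7) and (6) for each of the $N$ scaffolds:
$$\omega\le1+2\eta\cdot2\rho\cdot1600\,\omega=1+\frac{\omega}{2J}.$$
Therefore $\omega\le2$.

**Conclusion.** By (6) and Markov's inequality, $\Pr[Z_j>\gamma2^j]\le1/(2J)$. A union bound over $1\le j\le J$ shows that each scaffold is good with probability at least $1/2$.

Again by Markov's inequality, w.h.p. all final weights are at most $\mathrm{poly}(n)$. The sum of $\min\{\mathrm{load}_j(e),4\gamma2^j\}$ over all scaffolds equals $(N/\eta)\ln(m\,w_j(e))$, which is then $\tilde O(n)$. By (5), on a good scaffold this minimum equals $\mathrm{load}_j(e)$. ∎

### 4.4 Complexity of the Main Algorithm

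*Proof of Theorem 1.1.* Run Algorithm 2. Compute and broadcast the $NJ$ values $Z_j$ by pipelining over the spanning tree. This takes $O(NJ)$ rounds and tells all nodes which scaffolds are good.

For every $s\le n$ whose scaffold is good, run system $s$ on scaffold $s$. By Lemmas 4.6 and 4.7, each run takes $\tilde O(n)$ rounds, and w.h.p. all runs together send $\tilde O(n)$ messages over each edge. Lemma 3.2 executes them together in $\tilde O(n)$ rounds.

Each system receives a good scaffold with probability at least $1/2$. Thus $O(\log n)$ independent repetitions solve all systems w.h.p. ∎

*Proof of Theorem 1.2.* Run Algorithm 2 only until its first output, and test whether that scaffold is good. This takes $\tilde O(n)$ rounds and $\tilde O(m)$ messages. W.h.p., one of $O(\log n)$ independent attempts succeeds.

At the first output all weights still equal $1/m$. For a good scaffold, (7) therefore gives $\sum_e\mathrm{load}_j(e)\le4\rho\gamma m$ for every $j$. By Lemma 4.6, Algorithm 1 then takes $\tilde O(n)$ rounds and $\tilde O(m)$ messages. ∎

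## 5 Open Problems

Does Theorem 1.1 hold with one-way links, or when each node must send the same message to all its neighbors? The token must be able to walk back along an edge, and our load bounds concern edges rather than nodes. A superlinear lower bound in either model would show that the cooperation between sources in [BN19] is necessary there.

Theorem 1.2 gives polylogarithmic congestion on average over the edges. Can a single system be run from scratch with polylogarithmic congestion on every edge, as [GT24] achieves for undirected graphs with polynomially bounded integer weights? Finally, we have not tried to optimize the logarithmic factors.

## References

- [AP90] B. Awerbuch and D. Peleg. Network synchronization with polylogarithmic overhead. FOCS 1990.
- [BN19] A. Bernstein and D. Nanongkai. Distributed exact weighted all-pairs shortest paths in near-linear time. STOC 2019. arXiv:1811.03337.
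- [CKP17] K. Censor-Hillel, S. Khoury and A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. DISC 2017.
- [Fre90] G. N. Frederickson. A distributed shortest path algorithm for a planar network. Information and Computation, 1990.
- [Gha15] M. Ghaffari. Near-optimal scheduling of distributed algorithms. PODC 2015.
- [GHS83] R. Gallager, P. Humblet and P. Spira. A distributed algorithm for minimum-weight spanning trees. ACM TOPLAS, 1983.
- [GT23] M. Ghaffari and A. Trygub. A near-optimal deterministic distributed synchronizer. PODC 2023. arXiv:2305.06452.
- [GT24] M. Ghaffari and A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. PODC 2024. arXiv:2409.15470.
- [HKRS97] M. Henzinger, P. Klein, S. Rao and S. Subramanian. Faster shortest-path algorithms for planar graphs. JCSS, 1997.
- [Jef85] D. Jefferson. Virtual time. ACM TOPLAS, 1985.
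- [LMR94] F. T. Leighton, B. Maggs and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica, 1994.
- [MPVX15] G. Miller, R. Peng, A. Vladu and S. C. Xu. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
- [MPX13] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
- [RHM+23] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau and G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. STOC 2023.

## Appendix A: Clustering by Random Shifts

We adapt the argument of [MPX13, MPVX15] to integer shifts.

*Proof of Lemma 3.3.* Assume $|C|>k$, since otherwise there is nothing to prove. Let $a_u=X_u-\mathrm{dist}(u,x)$, and let $u^*$ maximize $a_u$. If a node $z$ within distance $r$ of $x$ picks $u$, then
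$$a_u\ge\delta_u-\mathrm{dist}(u,z)-r\ge\delta_{u^*}-\mathrm{dist}(u^*,z)-r>a_{u^*}-(2r+1).$$
So if more than $k$ centers are picked, the $(k+1)$-st largest value $a$ is within $2r+1$ of the largest.

Condition on $a$ and on which $k$ nodes have larger values. These $k$ values are independent. By memorylessness, each exceeds $a+2r+1$ with probability at least $e^{-(2r+1)\beta}$. The probability that none does is at most $(1-e^{-(2r+1)\beta})^k$. ∎

**Implementation with capped shifts.** A message on edge $e$ is delayed so that it takes $\ell(e)$ rounds. Each $u\in C$ offers itself its own ID in round $\lfloor h\rfloor-\delta_u$. Every node accepts its earliest offer, breaking ties by the offered ID. It records the sender as its parent, unless the offer is its own, and forwards the offer once. The process stops after round $\lfloor h\rfloor$.

This is a shortest-path search on (arrival round, ID) pairs, so every node that is reached accepts the center it picks. All nodes of $C$ are reached. A root path in the tree of $u$ has length at most $\delta_u\le h$.
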